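# Tight Worst-Case Risk Bounds for Learning Softly Falling Rule Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A softly falling rule list is fitted by minimizing training error, plus a cost for each rule, plus a penalty for each rise in the empirical probabilities down the list. Chen and Rudin introduced this penalty to tolerate rises caused by sampling noise. We determine how well it does so when the $n$ training examples are generated by a falling rule list with at most $k\ge 2$ rules. For fixed class and penalty weights, a suitable cost per rule, and at most $\exp(n^{1/3})$ antecedents, the worst-case expected excess risk of the exact optimizer is of order
$$\min\left\{1,\ \left(\frac1k+\frac{k}{\ln^2 n}\right)n^{-1/(\lfloor k/2\rfloor+2)}\right\}.$$
In particular, a small constant excess risk takes $\exp(\Theta(\sqrt k))$ examples in the worst case. For odd $k$, no tuning of the two penalties improves the rate. A penalty that accounts for the support of each rule attains the usual rate $O(\sqrt{k\ln m/n})$ with $m\ge2$ antecedents.

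## 1 INTRODUCTION

A hospital that ranks its patients with a falling rule list (Wang and Rudin, 2015) estimates the risk in each rule from a finite sample. Even if the true risks decrease down the list, the estimates may not. For this reason, among others, Chen and Rudin (2018) proposed *softly* falling rule lists, in which a rise is penalized rather than forbidden. A typical sampling error has order $n^{-1/2}$, so one might expect the penalty to cost about that much accuracy.

**Table 1: A Six-Rule List That Is Hard to Learn ($p_1>p_2>p_3>p_4$)**

| | antecedent | | prob. | order of population share |
|---|---|---|---|---|
| IF | $a_{1,0}$ | THEN prob. is | $p_1$ | $n^{-3/5}$ |
| ELSE IF | $a_{1,1}$ | THEN prob. is | $p_1$ | $n^{-3/5}$ |
| ELSE IF | $a_{2,0}$ | THEN prob. is | $p_2$ | $n^{-2/5}$ |
| ELSE IF | $a_{2,1}$ | THEN prob. is | $p_2$ | $n^{-2/5}$ |
| ELSE IF | $a_{3,0}$ | THEN prob. is | $p_3$ | $n^{-1/5}$ |
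| ELSE IF | $a_{3,1}$ | THEN prob. is | $p_3$ | $n^{-1/5}$ |
| ELSE | | prob. is | $p_4$ | $1$ |

Table 1 shows why the cost can be far greater. The top two rules capture about $n^{2/5}$ examples, so their estimates have errors of order $n^{-1/5}$. We arrange their overlap so that, with constant probability, they produce a rise of that size in either order. The optimizer can avoid the rise by dropping one of them. However, the dropped examples then fall into the next pair of rules and produce a rise of the same order there. This repeats down the list, until the optimizer has given up a share $n^{-1/5}$ of the population. Each additional pair of rules makes the exponent worse.

In this paper, we turn this example into a lower bound for every list length, and prove an upper bound that matches it up to a constant factor. In the setting of the abstract, the excess risk tends to zero uniformly if and only if $k=o(\ln^2 n)$. The lower bound applies to exact optimizers, so better search or sharper prefix bounds cannot remove it. We also give a change to the objective under which $k\ln m=o(n)$ is enough.

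The closest work is that of Chen and Rudin (2018), who gave prefix bounds, search algorithms, and experiments, but no risk bounds. Angelino et al. (2018) noted that their minimum-support bounds for ordinary rule lists fail in the falling case. Babbar et al. (2026) extended the hard falling constraint to trees and gave an algorithm for enumerating near-optimal ones. We know of no earlier upper or lower bound on the excess risk of softly falling rule lists. The model class itself is not hard to learn: Kearns and Schapire (1994) learned probabilistic decision lists with decreasing probabilities in polynomial time. Penalties on order violations also appear in nearly-isotonic regression (Tibshirani et al., 2011), where short segments enter the risk bounds (Minami, 2020). There the observations have a fixed order, so the effect in Table 1 does not arise.

Our upper bounds use two standard devices: a union bound weighted by description length (Blumer et al., 1987), and averaging over shifted thresholds, in the spirit of Hochbaum and Maass (1985).

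## 2 PROBLEM FORMULATION

We begin with rule lists and the distributions that they generate.

**Definition 2.1.** An *antecedent* is a subset of the input domain $\mathcal X$. A *rule list* $d$ of size $|d|$ consists of $|d|$ rules, each with an antecedent and a probability, followed by an else clause with a probability. An input is *captured* by the first rule whose antecedent contains it, or by the else clause if there is no such rule. The *cell* of a clause is the set of inputs it captures. The list is *falling* if its probabilities are nonincreasing.

**Definition 2.2.** Given a finite set of antecedents $A$, let $\mathcal P(A,k)$ be the set of distributions $P$ on $\mathcal X\times\{1,-1\}$ for which $\eta(x)=P(y=1\mid x)$ is a falling rule list with at most $k$ rules, all with antecedents in $A$.

Fix a weight $w>0$ for the positive class, and let $\tau=1/(1+w)$. The risk of a classifier $f$ is
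$$R(f)=w\,P(f(x)=-1,\ y=1)+P(f(x)=1,\ y=-1).$$
It is minimized by the classifier $f^*$ that predicts $1$ exactly when $\eta(x)>\tau$. The *excess risk* is
$$\mathcal E(f)=R(f)-R(f^*)=(1+w)\,\mathbb E\big[\,|\eta(x)-\tau|\ \mathbf 1[f(x)\ne f^*(x)]\,\big].\tag{1}$$
The training data are $n$ independent draws from $P$, and $\hat R$ denotes the empirical risk.

**Definition 2.3.** A rule list is *admissible* if its antecedents lie in $A$, each clause captures at least one training example, and the probability of clause $j$ is the proportion $\alpha_j$ of positives among the examples it captures. The *violation* of clause $j$ and the *total violation* are
$$v_j=\Big(\alpha_j-\min_{i<j}\alpha_i\Big)_+,\qquad V(d)=\sum_j v_j,$$
where the first clause has violation $0$ and the sum includes the else clause. The classifier $f_d$ predicts $1$ on cell $j$ when $\alpha_j>\tau$. The classifier $f_d^{\downarrow}$ predicts $1$ on cell $j$ when $\min_{i\le j}\alpha_i>\tau$.

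Clauses must capture an example so that their proportions are defined. The following is Program 5.1 of Chen and Rudin (2018).

**Program 2.4** (Softly falling rule lists). Minimize
$$\tilde L(d)=\hat R(f_d)+C|d|+C_1V(d)$$
over admissible lists, and return $f^{\downarrow}_{\hat d}$ for a minimizer $\hat d$.

Our bounds are stated in terms of
$$\Phi(k,n)=\left(\frac1k+\frac{k}{\ln^2 n}\right)n^{-1/(\lfloor k/2\rfloor+2)},\qquad k,n\ge2.$$
Unless we say otherwise, constants in asymptotic notation depend only on $w$ and $C_1$.

## 3 LOWER BOUND

This section extends Table 1 to $r$ levels with $q$ rules each. Let $h=\min\{\tau,1-\tau\}/4$.

**Definition 3.1.** Take integers $r\ge1$ and $q\ge2$, and positive numbers $\kappa\le\min\{1/2,r/q\}$, $M\ge24$, and $b\le 1/(800(M+2))$. Set
$$g=\frac hr,\qquad \rho=\frac{g\kappa}{12},\qquad \gamma=\frac{(q-1)\rho}{200},\qquad p_t=\tau+h+(r-t)g,\qquad \mu_t=b\rho\kappa^{r-t}.$$
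The *cascade* $S$ has the following points at each level $t\in\{1,\dots,r\}$, all with $\eta=p_t$:

- a *hub* $z_t$ of mass $Mq\mu_t$;
- a *link* $e_{t,i,j}$ of mass $\mu_t$ for each $i\in\mathbb Z_q$ and $j\in\{i,i+1\}$.

The antecedent $a_{t,i}$ consists of the hub $z_t$, its two *own links* $e_{t,i,i}$ and $e_{t,i,i+1}$, and, if $t\ge2$, its two *incoming links* $e_{t-1,i,i}$ and $e_{t-1,i-1,i}$. We complete the instance in one of two ways.

- **Version (a).** The remaining mass lies on one point $x_-$ with $\eta=\tau-\gamma$. The set $A$ consists of the $a_{t,i}$.
- **Version (b).** The remaining mass is split equally between points $x_-$ and $x_+$, with $\eta(x_\pm)=\tau\pm\gamma$. The set $A$ also contains $\{x_-\}$ and $\{x_+\}$.

The parameters satisfy
$$q\rho\le h/12,\qquad P(S)\le 2(M+2)bq\rho\le q\rho/400\le\gamma<h.\tag{2}$$
Listing the $a_{t,i}$ level by level, followed by $\{x_+\}$ in version (b), represents $\eta$ as a falling rule list. It has $qr$ rules in version (a) and $qr+1$ in version (b).

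The next lemma shows that noise at the first level reaches the last level, whatever order the rules are put in.

**Lemma 3.2.** *There are $\lambda\in(0,1]$, $M\ge24/\lambda$, and $\kappa_0\in(0,1/2]$, depending only on $w$, with the following property. If the instance in Definition 3.1 uses this $M$ and satisfies $\kappa\le\kappa_0$ and $n\mu_1\rho^2=\lambda$, then with probability at least $1/50$ all of these statements hold:*

1. *Every admissible list in which fewer than $(q-1)/30$ rules have violation at least $\rho$ omits more than $(q-1)/30$ of the antecedents $a_{r,i}$.*
2. *The classifier $f^*$ minimizes $\hat R$ over all classifiers, and $S$ contains at most $2nP(S)$ examples.*
3. *In version (b), the list $d^\circ$ whose only antecedent is $\{x_-\}$ is admissible, with $f_{d^\circ}=f^*$ and $V(d^\circ)<4\gamma$.*

Choosing $r$ and $q$ to suit $k$ and $n$ gives the lower bound.

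**Theorem 3.3.** *Fix $w>0$ and $c_0>0$. There are $c>0$ and $n_0$, depending only on $w$ and $c_0$, such that the following holds for all $k\ge2$ and $n\ge n_0$.*

*(a) There are $A$ with $|A|\le k$ and $P\in\mathcal P(A,k)$ such that, with probability at least $1/50$, simultaneously for all $C\ge0$ and $C_1\ge c_0$, every minimizer $\hat d$ of Program 2.4 satisfies*
$$\mathcal E(f^\downarrow_{\hat d})\ge c\min\{1,\Phi(k,n)\}.$$

*(b) If $k$ is odd, there are $A$ with $|A|\le k+1$ and $P\in\mathcal P(A,k)$ for which the same holds simultaneously for all $C\ge0$ and all $C_1>0$.*

*Both parts remain true if the running minima in $f^\downarrow_{\hat d}$ are replaced by any nonincreasing sequence of probabilities.*

Part (b) uses a single distribution for all values of $(C,C_1)$. It therefore covers tuning by cross-validation, and even tuning with knowledge of $P$. For fixed odd $k$, it also does not help to square the violations or to ignore the small ones.

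**Corollary 3.4.** *Fix an odd $k\ge3$. For all large $n$, Theorem 3.3(b) holds simultaneously for all objectives $\hat R(f_d)+C|d|+\sum_j\varphi(v_j)$ in which $C>0$ and $\varphi:[0,1]\to[0,\infty)$ is nondecreasing with $\varphi(0)=0$.*

## 4 UPPER BOUND

To match the lower bound, we must exhibit an accurate list with a small total violation. We obtain one by deleting light rules from the true list. A single cutoff for "light" would set off the cascade, so we let the cutoff grow geometrically down the list. It needs to grow only once every two rules. The reason is that the inputs of a deleted rule can lift a later rule above a retained one only if the retained rule lies between the two.

**Lemma 4.1.** *For all $k,n\ge2$, $P\in\mathcal P(A,k)$, and $C\ge0$,*
$$\mathbb E\min_d\tilde L(d)\le R(f^*)+Ck+O(\Phi(k,n)).$$

Together with a uniform deviation bound, this lemma controls the returned classifier.

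**Theorem 4.2.** *Fix $w>0$ and $C_1>0$. Let $k,n\ge2$, $m\ge\max\{1,|A|\}$, and $C=\sqrt{\ln(4m)/(kn)}$. For every $P\in\mathcal P(A,k)$, Program 2.4 satisfies*
$$\mathbb E\,\mathcal E(f^\downarrow_{\hat d})=O\left(\Phi(k,n)+\sqrt{\frac{k\ln(4m)}{n}}\right).$$

**Corollary 4.3.** *In the setting of Theorem 4.2, suppose that $n$ exceeds a constant depending on $w$ and $C_1$, and that $k+1\le m\le\exp(n^{1/3})$. Then*
$$\sup_{|A|\le m}\ \sup_{P\in\mathcal P(A,k)}\mathbb E\,\mathcal E(f^\downarrow_{\hat d})=\Theta\big(\min\{1,\Phi(k,n)\}\big).$$
*As $n\to\infty$, this quantity tends to zero if and only if $k=o(\ln^2n)$.*

Thus the worst-case rate is $n^{-1/3}$ for two or three rules, $n^{-1/4}$ for four or five, and $n^{-1/5}$ for six or seven. For $k\ge\ln n$ it is $\min\{1,k/\ln^2n\}$.

## 5 A SUPPORT-WEIGHTED PENALTY

The total violation charges as much for a rise in a rule with ten examples as for one in a rule with a million. To remove this defect, let $n_j$ be the number of examples captured by clause $j$, and define
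$$V_{\rm iso}(d)=\min_{1\ge\beta_0\ge\dots\ge\beta_{|d|}\ge0}\ \sum_{j=0}^{|d|}\frac{n_j}{n}\,|\alpha_j-\beta_j|.$$
Computing $V_{\rm iso}$ is a weighted $\ell_1$ isotonic regression.

**Program 5.1** (Support-weighted softly falling rule lists). Minimize $\hat R(f_d)+C|d|+C_1V_{\rm iso}(d)$ over admissible lists. Replace the probabilities of the minimizer by a sequence $(\beta_j)$ attaining $V_{\rm iso}$, and let $f^{\rm iso}$ predict $1$ on cell $j$ when $\beta_j>\tau$.

The output is still a falling rule list over $A$.

**Theorem 5.2.** *Under the assumptions of Theorem 4.2, $\mathbb E\,\mathcal E(f^{\rm iso})=O(\sqrt{k\ln(4m)/n})$.*

All proofs are in the supplementary material below.

## 6 CONCLUSION

We have determined the worst-case statistical cost of the softly falling objective when the falling model is correct and the penalty weight is fixed. Every second rule lowers the exponent of convergence, and about $\ln^2n$ rules are enough to keep the excess risk at a constant. A penalty that accounts for support removes both effects.

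These are worst-case statements. The hard distribution depends on $n$ and uses specially chosen antecedents of small support, so it does not contradict the experiments of Chen and Rudin (2018). For even $k\ge4$ and $C_1$ tending to zero, our lower bound is only the one for $k-1$, and we have not determined the best tuned rate. We have also not studied the cost of solving Program 5.1, for which strong prefix bounds would be useful.

---

# Supplementary Material

## 7 Two Observations

For a set $B$ with $P(B)>0$, let $n_B$ be the number of examples in $B$, let $\alpha(B)$ be their positive proportion, and let $\bar\eta(B)=\mathbb E[\eta(x)\mid x\in B]$. Put $\xi(B)=\alpha(B)-\bar\eta(B)$ if $n_B>0$, and $\xi(B)=0$ otherwise. Call $B$ *$\delta$-accurate* if $n_B>0$ and $|\xi(B)|<\delta$.

**Observation 7.1.** We have $\mathbb E\,\xi(B)^2\le1/(2nP(B))$. For $0<\delta\le1$, the set $B$ fails to be $\delta$-accurate with probability at most $1/(nP(B)\delta^2)$.

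*Proof.* Given $n_B>0$, the number of positives in $B$ is binomial with parameter $\bar\eta(B)$. The conditional mean of $\xi(B)^2$ is therefore at most $1/(4n_B)\le1/(2(n_B+1))$. Since $n_B$ is binomial, $\mathbb E[1/(n_B+1)]\le1/(nP(B))$. The second claim follows from Markov's inequality and $\Pr(n_B=0)\le e^{-nP(B)}\le1/(2nP(B))$. ∎

**Observation 7.2.** For an admissible list $d$, changing the prediction of $f_d$ on cell $j$ increases $\hat R$ by $(1+w)(n_j/n)|\alpha_j-\tau|$. In particular, $f_d$ minimizes $\hat R$ among classifiers that are constant on the examples in each cell.

*Proof.* Predicting $-1$ costs $w\alpha_jn_j/n$ and predicting $1$ costs $(1-\alpha_j)n_j/n$. The difference is $(1+w)(\alpha_j-\tau)n_j/n$. ∎

We call the admissible list with no rules the *trivial list*. Its objective is the smaller of the empirical risks of the two constant classifiers.

## 8 Proofs of Lemma 3.2, Theorem 3.3, and Corollary 3.4

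### Proof of Lemma 3.2

We choose $\lambda$ small, then $M$ large, and then $\kappa_0$ small. We repeatedly use $q\rho\le1$, $\rho\le\kappa$, and
$$n\mu_t\rho^2=\lambda\kappa^{-(t-1)}.\tag{3}$$
Steps 1–4 define four events. Step 5 shows that they imply Statement 1.

**Step 1.** Show that many first-level antecedents have high own links.

Call a first-level link *high* if its positive proportion is at least $p_1+2\rho$. Let $H$ be the set of $i$ for which both own links of $a_{1,i}$ are high. The first event is
$$|H|-1\ge(q-1)/10.\tag{E1}$$

By Chebyshev's inequality, with probability at least $1-8q\rho^2/\lambda$, each of the $2q$ first-level links contains between $\lambda/(2\rho^2)$ and $2\lambda/\rho^2$ examples. Condition on any inputs with this property. The labels on different links are then independent.

Since $p_1\in[\tau+h,\tau+2h]$ is bounded away from $0$ and $1$, the Berry–Esseen theorem shows that a link with $\nu$ examples is high with probability at least
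$$\frac12-c_w\left(\rho\sqrt\nu+\frac1{\sqrt\nu}\right)\ \ge\ \frac12-c_w\left(\sqrt{2\lambda}+\kappa\sqrt{2/\lambda}\right),$$
where $c_w$ depends only on $w$. For small $\lambda$ and $\kappa_0$, this is at least $0.45$.

The events $i\in H$ are thus conditionally independent, each with probability at least $1/5$. The fraction of nonzero indices that lie in $H$ takes values in $[0,1]$ and has mean at least $1/5$. It is therefore at least $1/10$ with probability at least $1/9$. Requiring also $0\in H$ gives (E1) with conditional probability at least $1/45$.

**Step 2.** Show that a cell containing a hub has a low proportion.

The second event is that
$$n_B>0\ \text{ and }\ \alpha(B)\le p_t+\rho\quad\text{whenever } z_t\in B\subseteq a_{t,i}.\tag{E2}$$
Such a set has $P(B)\ge Mq\mu_t$. Its only points with $\eta>p_t$ are incoming links, which have $\eta=p_t+g$ and total mass at most $2\kappa\mu_t$. Hence
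$$\bar\eta(B)\le p_t+\frac{2g\kappa}{Mq}\le p_t+\frac\rho2,$$
so it suffices that $B$ be $\rho/2$-accurate. There are at most $16q$ such sets at each level. By Observation 7.1 and (3), the failure probability is at most
$$\sum_t16q\cdot\frac{4\kappa^{t-1}}{Mq\lambda}\le\frac{128}{M\lambda}.$$

**Step 3.** Show that an incoming link usually raises a cell that has no hub.

For $t\ge2$, call $a_{t,i}$ *exceptional* if some $B\subseteq a_{t,i}\setminus\{z_t\}$ that contains an incoming link has $n_B>0$ and $\alpha(B)<p_t+2\rho$. The third event is that
$$\text{fewer than }(q-1)/30\text{ antecedents are exceptional.}\tag{E3}$$

If such a set $B$ contains an own link, then $P(B)\ge\mu_t$ and
$$\bar\eta(B)\ge p_t+\frac{g\kappa}{\kappa+2}\ge p_t+4\rho.$$
Otherwise, $P(B)\ge\kappa\mu_t$ and $\bar\eta(B)-(p_t+2\rho)=g-2\rho\ge6\rho/\kappa$. In both cases, Observation 7.1 and (3) show that $B$ makes its antecedent exceptional with probability at most $\kappa^{t-1}/(4\lambda)$.

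The expected number of exceptional antecedents is thus at most $\sum_{t\ge2}16q\kappa^{t-1}/(4\lambda)\le8q\kappa/\lambda$. By Markov's inequality, (E3) fails with probability at most $480\kappa/\lambda$.

**Step 4.** Establish Statements 2 and 3.

The fourth event, (E4), is that all of the following hold:

- every point of $S$ is $h$-accurate;
- $n_S\le2nP(S)$;
- $\{x_-\}$ is $\gamma/2$-accurate, and in version (b) so are $\{x_+\}$ and $S\cup\{x_+\}$.

The first condition fails with probability at most $\sum_t(2q+1)/(n\mu_th^2)\le6q\rho^2/(\lambda h^2)$. The second fails with probability at most $1/(n\mu_1)=\rho^2/\lambda$, by Chebyshev's inequality. The sets in the third have mass at least $1/4$, and
$$n\gamma^2\ge\frac{n\rho^2}{200^2}=\frac{\lambda}{200^2\mu_1}\ge\frac{\lambda}{200^2\kappa}.$$
Hence (E4) fails with probability at most $c'_w\kappa/\lambda$, where $c'_w$ depends only on $w$.

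On (E4), the positive proportion at every point lies strictly on the same side of $\tau$ as $\eta$. This gives Statement 2. In version (b), it also shows that $d^\circ$ is admissible with $f_{d^\circ}=f^*$. The else cell of $d^\circ$ has mass at least $1/2$, so by (2) and $h\le1/8$, the mean of $\eta$ on it is at most
$$\tau+\gamma+4hP(S)\le\tau+3\gamma/2.$$
Both cells of $d^\circ$ are $\gamma/2$-accurate, so $V(d^\circ)\le 7\gamma/2$. This gives Statement 3.

For large $M$ and small $\kappa_0$, the four events hold together with probability at least $1/50$.

**Step 5.** Follow the omitted antecedents down the levels.

Assume (E1)–(E3), and take any admissible list. No antecedent occurs twice in it. Define:

- $o_t$, the smaller of $q-1$ and the number of level-$t$ antecedents that the list omits;
- $\nu_t$, the number of level-$t$ rules in the list with violation at least $\rho$;
- $\chi_t$, the number of exceptional antecedents at level $t$.

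If the list uses level $t$, call its earliest level-$t$ rule the *leader* of that level. The leader captures $z_t$, so by (E2) its proportion is at most $p_t+\rho$. Any other level-$t$ rule whose proportion is at least $p_t+2\rho$ therefore has violation at least $\rho$.

Let $i\in H$, and suppose that $a_{1,i}$ is used but is not the leader. Its cell is a nonempty set of high links, so its violation is at least $\rho$. Since $|H|\le q$, it follows that
$$o_1\ge|H|-1-\nu_1.\tag{4}$$

Now let $t\ge2$ and $o_{t-1}\ge1$. Choose a set $J\subset\mathbb Z_q$ of $o_{t-1}$ indices omitted at level $t-1$. Since $J$ is a nonempty proper subset of $\mathbb Z_q$,
$$|J\cup(J+1)|\ge o_{t-1}+1.$$
For each $j\in J\cup(J+1)$, the antecedent $a_{t,j}$ has an incoming link that belongs to no other antecedent in the list. If $a_{t,j}$ is used, it captures this link, wherever it is placed. Thus $a_{t,j}$ is omitted, is the leader, is exceptional, or has violation at least $\rho$. There is at most one leader, and $o_{t-1}\le q-1$, so
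$$o_t\ge o_{t-1}-\nu_t-\chi_t.\tag{5}$$
This inequality also holds when $o_{t-1}=0$.

If $\sum_t\nu_t<(q-1)/30$, then (4), (5), (E1), and (E3) give
$$o_r>(q-1)\left(\frac1{10}-\frac1{30}-\frac1{30}\right)=\frac{q-1}{30}.\qquad∎$$

### Proof of Theorem 3.3

**Step 1.** Choose the parameters.

Take $\lambda$, $M$, and $\kappa_0$ from Lemma 3.2. Put
$$b=\frac{\min\{1,c_0/w\}}{800(M+2)},\qquad c'=\frac{\lambda}{b}\left(\frac{12}{h}\right)^3\ge1,\qquad c''=\frac1{2\ln(1/\kappa_0)}<1.$$
With $k_0=2\lfloor k/2\rfloor$, define
$$r=\min\{k_0/2,\ \lfloor c''\ln n\rfloor\},\qquad \kappa=\left(\frac{c'r^3}{n}\right)^{1/(r+2)},\qquad q=\min\{\lfloor k_0/r\rfloor,\ \lfloor r/\kappa\rfloor\}.$$
We have $\kappa_0^{-r}\le\sqrt n$ and $r\le\ln n$. Hence, for $n\ge n_0$, we have $r\ge1$ and $\kappa\le\kappa_0$, and therefore $q\ge2$. Moreover,
$$n\mu_1\rho^2=nb\left(\frac{h}{12r}\right)^3\kappa^{r+2}=\lambda,$$
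so Lemma 3.2 applies. Use version (a) for part (a), and version (b) for part (b). Since $qr\le k_0$, we have $P\in\mathcal P(A,k)$, and $|A|$ is as claimed.

By the choice of $q$,
$$q\rho\ge\frac h{24}\min\left\{1,\frac{k_0\kappa}{r^2}\right\}.$$
Here $k_0\ge2k/3$ and $k/r^2\ge\max\{1/k,\ k/\ln^2n\}$. Also $\kappa\ge n^{-1/(r+2)}$, and this last quantity either equals $n^{-1/(\lfloor k/2\rfloor+2)}$ or is at least $e^{-1/c''}$. Thus, for some $c'''>0$ depending only on $w$,
$$q\rho\ge c'''\min\{1,\Phi(k,n)\}.\tag{6}$$
From now on, assume the event in Lemma 3.2. It does not depend on $C$ or $C_1$.

**Step 2.** Show that every minimizer has $V(\hat d)<4\gamma$.

*Part (a).* By (2) and the choice of $b$, we have $wP(S)\le c_0\gamma$. Predicting $-1$ everywhere has empirical risk at most
$$\hat R(f^*)+wn_S/n\le\hat R(f^*)+2c_0\gamma.$$
The objective of the trivial list is no larger. On the other hand, $\tilde L(\hat d)\ge\hat R(f^*)+c_0V(\hat d)$. Hence $V(\hat d)\le2\gamma$.

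*Part (b).* If $|\hat d|=0$, then $V(\hat d)=0$. Otherwise, $|\hat d|\ge|d^\circ|$ and $\hat R(f_{\hat d})\ge\hat R(f_{d^\circ})$. Since $C_1>0$, optimality forces $V(\hat d)\le V(d^\circ)<4\gamma$.

**Step 3.** Bound the excess risk.

Since $4\gamma=(q-1)\rho/50$, fewer than $(q-1)/30$ rules of $\hat d$ have violation at least $\rho$. By Lemma 3.2, the list omits more than $(q-1)/30$ antecedents at level $r$. Their own links belong to no other antecedent, so they lie in the else cell.

Give the clauses any nonincreasing probabilities, and threshold at $\tau$. If the else clause predicts $-1$, these links are misclassified. By (1), the excess risk is then at least
$$h\cdot2b\rho\cdot\frac{q-1}{30}\ge\frac{hbq\rho}{30}.$$
If the else clause predicts $1$, then every clause does. The point $x_-$ is then misclassified, and the excess risk is at least $\gamma/4\ge q\rho/1600$. In both cases, (6) completes the proof. ∎

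### Proof of Corollary 3.4

For fixed odd $k$ and large $n$, the construction above has $r=\lfloor k/2\rfloor$ and $q=2$. The list $d^\circ$ has minimum empirical risk, one rule, and a single violation, which is smaller than $\rho$. A list containing a rule with violation at least $\rho$ has at least two rules, and pays a penalty of at least $\varphi(\rho)$. Its objective is therefore strictly larger than that of $d^\circ$. No minimizer contains such a rule, so Step 3 above applies. ∎

## 9 Proofs of Lemma 4.1, Theorem 4.2, and Corollary 4.3

### Proof of Lemma 4.1

If $k>n^{1/32}$, then $\Phi(k,n)$ is bounded below by an absolute positive constant. The trivial list has objective at most $1$, so the lemma holds. The trivial list also suffices if $f^*$ is constant. We exclude both cases.

Let $a_1,\dots,a_s$, with $s\le k$, be the antecedents of the true list whose probabilities $p_1\ge\dots\ge p_s$ exceed $\tau$. The classifier $f^*$ predicts $1$ exactly on their union. Let $X_i$ be the true cell of rule $i$, and let $\pi_i=P(X_i)$. Set $p_{s+1}=\tau$ and $g_j=p_j-p_{j+1}$, so that $\sum_jg_j\le1$.

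**Step 1.** Choose the rules to retain.

Put
$$r=\lfloor k/2\rfloor,\qquad U=\min\left\{r,\frac{\ln n}4\right\},\qquad \kappa=\left(\frac{k^8e^U}{n}\right)^{1/(r+2)},\qquad \sigma=\frac\kappa{k^3}.$$
Since $k^8e^U\le\sqrt n$, and $(k^8e^U)^{1/(r+2)}$ is bounded by an absolute constant,
$$\kappa\le n^{-1/(2r+4)}<1,\qquad \kappa=O\big(n^{-1/(r+2)}\big).\tag{7}$$

Let $t(i)=\max\{1,\lfloor i/2\rfloor\}$, which is at most $r$ for $i\le k$. For a shift $u\in[0,U]$, to be chosen in Step 3, define the cutoffs
$$\theta_i=\frac{e^{-u}\kappa^{\,r+1-t(i)}}{k^2}.$$
They are nondecreasing in $i$, and
$$\frac1{n\sigma^2}=\frac{e^{-U}\kappa^r}{k^2}\le\theta_i\le\frac{\kappa}{k^2}.\tag{8}$$

Retain rule $i$ if $\pi_i\ge\theta_i$. In addition, retain rule $1$ if $\pi_1g_1\ge1/(n\sigma)$. Let $I$ be the set of retained indices, and let $f_I$ predict $1$ exactly on $\bigcup_{i\in I}a_i$. The classifiers $f_I$ and $f^*$ differ only within the true cells of deleted rules. By (1) and (8),
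$$\mathcal E(f_I)\le w\kappa/k.\tag{9}$$

**Step 2.** Bound the objective by a deterministic term and a noise term.

For $l\in I$, let $Y_l=a_l\setminus\bigcup_{j\in I,\,j<l}a_j$. This set consists of $X_l$ and parts of the cells $X_i$ with $i<l$ and $i\notin I$. In particular, $\bar\eta(Y_l)\ge p_l$. Define
$$\Lambda=\sum_{l\in I,\ l\ge3}\big(\bar\eta(Y_l)-p_{l-1}\big)_+,\qquad \zeta=\sum_{l\in I,\ l\ge2}|\xi(Y_l)|+\big(-\xi(Y_1)-g_1\big)_+,$$
where the last term is omitted if $1\notin I$. We claim that
$$\min_d\tilde L(d)\le\hat R(f_I)+Ck+C_1(\Lambda+2k\zeta).\tag{10}$$

Form $d_I$ from the retained rules, in their original order, and remove those that capture no example. This removal does not change which examples the other clauses capture.

*Case 1.* The else clause captures no example, or has proportion above $\tau$. Then predicting $1$ everywhere has empirical risk at most $\hat R(f_I)$, and the trivial list proves (10).

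*Case 2.* The else clause captures an example and has proportion at most $\tau$. Then $d_I$ is admissible, and $\hat R(f_{d_I})\le\hat R(f_I)$ by Observation 7.2.

Each rule of $d_I$, with original index $j$, has proportion at least $p_{\max\{j,2\}}-\zeta$. This bounds the violations as follows:

- A rule with index $l\ge3$ has violation at most $(\bar\eta(Y_l)-p_{l-1})_++2\zeta$.
- Rule $2$ can have a violation only if rule $1$ is retained. In that event $Y_2=X_2$, so the violation is at most $2\zeta$.
- The else clause has violation at most $\zeta$, because every $p_j$ is at least $\tau$.

At most $k$ clauses follow the first, so $V(d_I)\le\Lambda+2k\zeta$. This proves (10).

**Step 3.** Choose the shift so that $\Lambda$ is small.

Within $Y_l$, only the deleted cells $X_i$ with $i\le l-2$ can have $\eta>p_{l-1}$. For $l\in I$ with $l\ge3$, we have $P(Y_l)\ge\theta_l$, and therefore
$$\big(\bar\eta(Y_l)-p_{l-1}\big)_+\le\frac1{\theta_l}\sum_{i\notin I,\ i\le l-2}P(X_i\cap Y_l)\sum_{j=i}^{l-2}g_j.$$
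In each term, $\theta_l\ge\theta_{j+2}$. The sets $Y_l$ are disjoint, so summing over $l$ gives
$$\Lambda\le\sum_{j=1}^{s-2}g_j\sum_{i\le j,\ i\notin I}\frac{\pi_i}{\theta_{j+2}}.$$

The term $j=1$ is nonzero only if rule $1$ is deleted. In that event $\pi_1g_1<1/(n\sigma)$, so by (8) the term is at most $\sigma$. For $j\ge2$ we have $t(j+2)=t(j)+1$. Hence
$$\Lambda\le\sigma+\sum_{j=2}^{s-2}g_j\sum_{i\le j}\kappa^{\,t(j)+1-t(i)}\ \frac{\pi_i}{\theta_i}\,\mathbf 1[\pi_i<\theta_i].$$

As a function of $u$, the ratio $\pi_i/\theta_i$ has the form $\omega e^u$ with $\omega\ge0$, and
$$\frac1U\int_0^U\omega e^u\,\mathbf 1[\omega e^u<1]\,du\le\frac1U.$$
Each value of $t(\cdot)$ is taken at most three times, so $\sum_{i\le j}\kappa^{t(j)+1-t(i)}\le3\kappa/(1-\kappa)$. Averaging over $u$, we find a shift for which
$$\Lambda\le\sigma+\frac{3\kappa}{(1-\kappa)U}.\tag{11}$$
Fix this shift. It does not depend on the training data, and so neither does $I$.

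**Step 4.** Bound the noise.

If $\pi_l\ge\theta_l$, then Observation 7.1 and (8) give $\mathbb E|\xi(Y_l)|\le\sigma$. If rule $1$ is retained only by its additional condition, we use the inequality $(x-g_1)_+\le x^2/(4g_1)$ to obtain
$$\mathbb E\big(-\xi(Y_1)-g_1\big)_+\le\frac1{8n\pi_1g_1}\le\sigma.$$
Thus $\mathbb E\zeta\le k\sigma$.

**Step 5.** Combine the bounds.

Since $k^2\sigma=\kappa/k$, inequalities (9)–(11) and Step 4 give
$$\mathbb E\min_d\tilde L(d)\le R(f^*)+Ck+O\left(\frac\kappa k+\frac{\kappa}{(1-\kappa)U}\right).$$
By (7) and the inequality $1/(1-e^{-x})\le1+1/x$,
$$\frac1{(1-\kappa)U}\le\left(1+\frac{3k}{\ln n}\right)\left(\frac3k+\frac4{\ln n}\right)=O\left(\frac1k+\frac k{\ln^2n}\right).$$
The last step uses $2/\ln n\le1/k+k/\ln^2n$. The second bound in (7) completes the proof. ∎

Theorems 4.2 and 5.2 both rest on one further lemma.

**Lemma 9.1.** *Let $m$ and $C$ be as in Theorem 4.2. Suppose that each admissible list $d$ is assigned a penalty $Q(d)\ge0$ and a classifier $f'_d$, constant on each cell of $d$, such that*
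$$\hat R(f'_d)\le\hat R(f_d)+(1+w)Q(d).\tag{12}$$
*Let $\hat d$ minimize $F(d)=\hat R(f_d)+C|d|+C_1Q(d)$. If $\mathbb E F(\hat d)\le R(f^*)+\Delta$ with $\Delta\ge0$, then*
$$\mathbb E\,\mathcal E(f'_{\hat d})=O\Big(\Delta+\sqrt{k\ln(4m)/n}\Big).$$

*Proof.* Let $\mathcal F_\ell$ be the set of classifiers obtained by labeling the cells of a list of $\ell$ antecedents from $A$. Then $|\mathcal F_\ell|\le2(2m)^\ell$. Put $W=\max\{1,w\}$ and
$$Z=\sup_{\ell\ge0}\ \sup_{f\in\mathcal F_\ell}\big(|\hat R(f)-R(f)|-C\ell/2\big)_+.$$
For $z\ge W^2\ln(4m)/(2nC)$, Hoeffding's inequality gives
$$\Pr(Z>z)\le\sum_{\ell\ge0}4(2m)^\ell e^{-2n(C\ell z+z^2)/W^2}\le8e^{-2nz^2/W^2}.$$
Integrating this bound yields $\mathbb EZ=O(\sqrt{k\ln(4m)/n})$.

By the definition of $Z$,
$$\mathcal E(f_{\hat d})+C|\hat d|/2+C_1Q(\hat d)\le F(\hat d)-R(f^*)+Z.$$
The three terms on the left are nonnegative, so each has expectation at most $\Delta+\mathbb EZ$. Finally, (12) and two more uses of the definition of $Z$ give
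$$\mathcal E(f'_{\hat d})\le\mathcal E(f_{\hat d})+(1+w)Q(\hat d)+C|\hat d|+2Z.$$
Taking expectations proves the lemma. ∎

### Proof of Theorem 4.2

If $f_d^\downarrow$ and $f_d$ differ on cell $j$, then $\min_{i<j}\alpha_i\le\tau<\alpha_j$, so $|\alpha_j-\tau|\le v_j$. By Observation 7.2, inequality (12) holds with $Q=V$ and $f'_d=f^\downarrow_d$. Lemma 4.1 allows us to take $\Delta=Ck+O(\Phi(k,n))$, and $Ck=\sqrt{k\ln(4m)/n}$. Lemma 9.1 now gives the result. ∎

### Proof of Corollary 4.3

The lower bound follows from Theorem 3.3(a) with $c_0=C_1$.

For the upper bound, the excess risk never exceeds $\max\{1,w\}$. This settles the case $k>n^{1/32}$, in which $\Phi=\Omega(1)$. Otherwise, the second term in Theorem 4.2 is $O(\sqrt k\,n^{-1/3})$. For $k\le3$, this is $O(\Phi)$ because $\Phi\ge n^{-1/3}/3$. For $4\le k\le n^{1/32}$, it is $O(\Phi)$ because $\Phi\ge n^{-1/4}/k$ and $k^{3/2}\le n^{1/12}$.

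For the final claim, we have
$$\frac{k}{\ln^2n}\,e^{-2(\ln n)/k}\le\Phi(k,n)\le\frac{4k}{\ln^2n}.$$
The right inequality uses $e^{-x}\le x^{-2}$ with $x=(\ln n)/(\lfloor k/2\rfloor+2)$. Hence $\Phi\to0$ if $k=o(\ln^2n)$. Along any sequence with $k\ge\delta\ln^2n$ for a fixed $\delta>0$, the left inequality gives $\liminf\Phi\ge\delta$. ∎

## 10 Proof of Theorem 5.2

Replacing $\alpha_j$ by $\beta_j$ changes the prediction on cell $j$ only if $\tau$ lies between them. In that event, $|\alpha_j-\tau|\le|\alpha_j-\beta_j|$. By Observation 7.2, inequality (12) holds with $Q=V_{\rm iso}$.

Start from the true list, and remove the rules that capture no example. If the else clause captures no example, turn the last remaining rule into the else clause. With empirical proportions as its probabilities, the resulting list $d$ is admissible and groups the examples exactly as the true list does. Hence $\hat R(f_d)\le\hat R(f^*)$ by Observation 7.2.

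The true probabilities of these groups are nonincreasing, so they are a feasible choice of $(\beta_j)$. Conditioning on the inputs and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\,V_{\rm iso}(d)\le\mathbb E\sum_j\frac{n_j}{n}\cdot\frac1{2\sqrt{n_j}}\le\frac12\sqrt{\frac{k+1}{n}}.$$
Lemma 9.1, with $\Delta=Ck+\tfrac12C_1\sqrt{(k+1)/n}$, completes the proof. ∎
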